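# A Short Proof of Strong Convergence for a System of Generalized Mixed Equilibrium Problems and Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Kumam and Jaiboon (2010) on approximating a common solution of two monotone generalized mixed equilibrium problems, two variational inequalities with inverse-strongly monotone mappings, and the fixed point problem for a strict pseudocontraction. As in their theorem, a common solution is assumed to exist and the iterates must lie in the domain of the mappings. One three-point inequality handles all five problems, and one scalar recursion then gives strong convergence. Neither boundedness nor asymptotic regularity of the iterates is proved beforehand. The proof needs only part of the original conditions on the bifunctions and the control sequences.

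## 1. Introduction

Throughout, $E$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_E$ is the metric projection onto $E$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $F(S)$ is the fixed point set of a mapping $S$.

**Definition 1.1.** We use the following terms, where each inequality is required for all $x,y$ in the domain.

1. $f:E\to E$ is an *$\alpha$-contraction*, $\alpha\in[0,1)$, if $\|f(x)-f(y)\|\le\alpha\|x-y\|$.
2. $S:E\to E$ is a *$k$-strict pseudocontraction*, $k\in[0,1)$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2. \tag{1.1}$$
3. $\Psi:E\to H$ is *$\rho$-inverse-strongly monotone*, $\rho>0$, if $\langle\Psi x-\Psi y,x-y\rangle\ge\rho\|\Psi x-\Psi y\|^2$. Such a mapping is monotone and Lipschitz continuous.
4. A bounded linear operator $A$ on $H$ is *strongly positive* with coefficient $\overline\gamma>0$ if $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$.

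Given $\Phi:E\times E\to\mathbb R$, a proper function $\varphi:E\to\mathbb R\cup\{+\infty\}$ and $\Psi:E\to H$, the *generalized mixed equilibrium problem* asks for $x\in\operatorname{dom}\varphi$ with
$$\Phi(x,y)+\varphi(y)-\varphi(x)+\langle\Psi x,y-x\rangle\ge0,\quad\forall y\in E. \tag{1.2}$$
We write $\mathrm{GMEP}(\Phi,\varphi,\Psi)$ for its solution set.

*Special Examples*

1. For $\Phi=0$ and $\varphi=0$, (1.2) is the variational inequality for $\Psi$, with solution set $\mathrm{VI}(E,\Psi)$.
2. If in addition $\Psi=I-S$ with $S:E\to E$, the solution set is $F(S)$. Fixed points are clearly solutions, and the converse follows by taking $y=Sx$.

In 2006, Marino and Xu [1] studied the iteration
$$x_{n+1}=\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)Sx_n \tag{1.3}$$
for a nonexpansive mapping $S$. Qin and Kang [2] later treated a strict pseudocontraction together with two variational inequalities. Kumam and Jaiboon [3, Theorem 3.1] added two problems of the form (1.2) and obtained strong convergence of the scheme (3.1) below. Their proof bounds the iterates, derives $\|x_{n+1}-x_n\|\to0$ from Suzuki's lemma [4], and estimates four residuals separately. It then identifies weak cluster points by Bruck's lemma [5] and the demiclosedness principle.

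The shortest alternative known to us goes through strongly quasinonexpansive sequences of mappings. See Aoyama, Kimura and Kohsaka [6], Aoyama and Kohsaka [7], and the simplified proofs of Aoyama [8]. On that route one builds resolvents and verifies strong quasinonexpansiveness and a demiclosedness condition for their averages. One then applies a general convergence theorem, whose proof bounds the iterates and selects special subsequences in the manner of Maingé [9]. A recent variant of the last device is [10, Lemma 3.1].

In this paper we prove the theorem of [3] directly, using two observations.

- All five operations in the scheme satisfy the same inequality (2.4). Tested at a solution, it controls distances. Tested at an arbitrary point, it identifies weak limits. Thus no resolvent theory or demiclosedness principle is needed.
- Half of the strong monotonicity of $A-\gamma f$ can be kept in the forcing term of the final recursion. Any subsequence on which that term is negative is then automatically bounded, and its residuals tend to zero. Thus no preliminary estimates on the whole sequence are needed.

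The ingredients have antecedents. Inequality (2.4) is an equilibrium analogue of the proximal-gradient inequality in [11, Lemma 2.3]. Lemma 2.3 is Minty's argument [12], used for bifunctions in [13]. The inverse-strong monotonicity of $I-S$ goes back to Browder and Petryshyn [14]. We recall the device of placing the squared residual, divided by $\epsilon_n$, in the forcing term from work on split feasibility problems, such as [15]. The last step is a case of Xu's lemma [16]. Our contribution is the way these are combined, and each is proved here in the form used.

## 2. Preliminaries

For $x,y\in H$ and $\theta\in[0,1]$ we have
$$\|\theta x+(1-\theta)y\|^2=\theta\|x\|^2+(1-\theta)\|y\|^2-\theta(1-\theta)\|x-y\|^2. \tag{2.1}$$
For a nonempty closed convex set $M$ and $u\in M$,
$$u=P_Mx\iff\langle x-u,y-u\rangle\le0\quad\forall y\in M, \tag{2.2}$$
and $P_M$ is nonexpansive. The convergence proof uses only three further facts: Banach's contraction principle, the existence of weakly convergent subsequences of bounded sequences, and the weak closedness of closed convex sets. The last of these makes convex lower semicontinuous functions weakly lower semicontinuous.

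The bifunctions will satisfy the following conditions for all $x,y,z\in E$:

- (A1) $\Phi(x,x)=0$;
- (A2) $\Phi(x,y)+\Phi(y,x)\le0$;
- (A3) $\limsup_{\theta\downarrow0}\Phi(\theta z+(1-\theta)x,y)\le\Phi(x,y)$;
- (A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

**Definition 2.1.** A triple $(\Phi,\varphi,\Psi)$ is *$\rho$-admissible* if $\Phi$ satisfies (A1)–(A4), $\varphi$ is proper, convex and lower semicontinuous, and $\Psi$ is $\rho$-inverse-strongly monotone. For $t>0$, a point $u\in D:=\operatorname{dom}\varphi$ is a *$t$-step from $x\in E$* if
$$\Phi(u,y)+\varphi(y)-\varphi(u)+\langle\Psi x,y-u\rangle+\frac1t\langle y-u,u-x\rangle\ge0,\quad\forall y\in E. \tag{2.3}$$

Fix such a triple and put
$$\Gamma(y,z)=\Phi(y,z)+\varphi(z)-\varphi(y)+\langle\Psi y,z-y\rangle,\qquad y\in D,\ z\in E.$$
Then $\Gamma(y,\cdot)$ is convex and lower semicontinuous, and $\Gamma(y,y)=0$. A point $y\in D$ solves (1.2) exactly when $\Gamma(y,\cdot)\ge0$ on $E$.

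**Lemma 2.2.** *If $0<t\le2\rho$ and $u$ is a $t$-step from $x$, then*
$$2t\,\Gamma(y,u)\le\|x-y\|^2-\|u-y\|^2,\quad\forall y\in D. \tag{2.4}$$

*Proof.* Put $h=\Psi x-\Psi y$. By (A2) and (2.3),
$$\Gamma(y,u)\le\langle h,y-u\rangle+\frac1t\langle x-u,u-y\rangle.$$
Moreover,
$$\langle h,y-u\rangle=\langle h,x-u\rangle-\langle h,x-y\rangle\le\|h\|\|x-u\|-\rho\|h\|^2\le\frac{\|x-u\|^2}{4\rho}\le\frac{\|x-u\|^2}{2t}.$$
Hence $2t\,\Gamma(y,u)\le\|x-u\|^2+2\langle x-u,u-y\rangle=\|x-y\|^2-\|u-y\|^2$. □

**Lemma 2.3.** *We have $\mathrm{GMEP}(\Phi,\varphi,\Psi)=\{z\in E:\Gamma(y,z)\le0\ \ \forall y\in D\}$. In particular, this set is closed and convex.*

*Proof.* Monotonicity of $\Phi$ and $\Psi$ gives $\Gamma(y,z)+\Gamma(z,y)\le0$ for $y,z\in D$, so every solution belongs to the right-hand side.

Conversely, let $z$ belong to the right-hand side, which forces $z\in D$. For $y\in D$ and $\theta\in(0,1)$ put $y_\theta=\theta y+(1-\theta)z\in D$. Then
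$$0=\Gamma(y_\theta,y_\theta)\le\theta\Gamma(y_\theta,y)+(1-\theta)\Gamma(y_\theta,z)\le\theta\Gamma(y_\theta,y).$$
Divide by $\theta$ and let $\theta\downarrow0$. Condition (A3), lower semicontinuity of $\varphi$ and continuity of $\Psi$ yield $\Gamma(z,y)\ge0$. For $y\in E\setminus D$ this inequality is trivial. □

## 3. Main Results

The following statement contains [3, Theorem 3.1]. The two are compared in Remark 3.2.

**Theorem 3.1.** *Let $E$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $\Phi_1,\Phi_2$ satisfy (A1)–(A4), and let $\varphi:E\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $B,C,\Psi_1,\Psi_2:E\to H$ be inverse-strongly monotone with constants $\beta,\xi,\rho,\omega$, respectively. Let $S:E\to E$ be a $k$-strict pseudocontraction and put $S_k=kI+(1-k)S$. Let $f:E\to E$ be an $\alpha$-contraction, let $A$ be strongly positive with coefficient $\overline\gamma$, and let $\gamma>0$ satisfy $\gamma\alpha<\overline\gamma$. Assume that*
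$$\Theta:=F(S)\cap\mathrm{VI}(E,B)\cap\mathrm{VI}(E,C)\cap\mathrm{GMEP}(\Phi_1,\varphi,\Psi_1)\cap\mathrm{GMEP}(\Phi_2,\varphi,\Psi_2)\ne\emptyset.$$
*Let $\{x_n\},\{u_n\},\{v_n\}$ be sequences in $E$ such that, for $n\ge1$,*
$$\begin{aligned}
&\Phi_1(u_n,y)+\varphi(y)-\varphi(u_n)+\langle\Psi_1x_n,y-u_n\rangle+\tfrac1r\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in E,\\
&\Phi_2(v_n,y)+\varphi(y)-\varphi(v_n)+\langle\Psi_2x_n,y-v_n\rangle+\tfrac1s\langle y-v_n,v_n-x_n\rangle\ge0,\quad\forall y\in E,\\
&k_n=\alpha_n^{(1)}S_kx_n+\alpha_n^{(2)}P_E(x_n-\lambda_nBx_n)+\alpha_n^{(3)}P_E(x_n-\mu_nCx_n)+\alpha_n^{(4)}u_n+\alpha_n^{(5)}v_n,\\
&x_{n+1}=\epsilon_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\epsilon_nA\big)k_n,
\end{aligned} \tag{3.1}$$
*where $\epsilon_n,\beta_n,\alpha_n^{(i)}\in(0,1)$ and*

- (H1) *$\sum_i\alpha_n^{(i)}=1$, and $\liminf_n\alpha_n^{(i)}>0$ for each $i$;*
- (H2) *$\epsilon_n\to0$ and $\sum_n\epsilon_n=\infty$;*
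- (H3) *$0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*
- (H4) *$0<r\le2\rho$, $0<s\le2\omega$, $d\le\lambda_n\le2\beta$ and $e\le\mu_n\le2\xi$ for some $d,e>0$.*

*Then there is exactly one $q\in\Theta$ with*
$$\langle(A-\gamma f)q,x-q\rangle\ge0,\quad\forall x\in\Theta, \tag{3.2}$$
*or equivalently $q=P_\Theta(I-A+\gamma f)(q)$, and $x_n\to q$.*

*Proof.* Put $G=A-\gamma f$, $\tau=\overline\gamma-\gamma\alpha>0$ and $\ell=\|A\|+\gamma\alpha$. Then $G$ is $\ell$-Lipschitz and
$$\langle Gx-Gy,x-y\rangle\ge\tau\|x-y\|^2,\quad\forall x,y\in E. \tag{3.3}$$

*Step 1. We claim that the five points averaged in $k_n$ are steps from $x_n$ in the sense of Definition 2.1.*

By (2.2), $P_E(x-t\Psi x)$ is a $t$-step from $x$ for the triple $(0,0,\Psi)$. Expanding $Sx-Sy=(x-y)-\big((I-S)x-(I-S)y\big)$ in (1.1) shows that $I-S$ is $\frac{1-k}2$-inverse-strongly monotone. Also, $S_kx=x-(1-k)(I-S)x$ lies in $E$, so it equals its own projection. The $i$th point $u_n^{(i)}$ is therefore a $t_n^{(i)}$-step from $x_n$ for a $\rho_i$-admissible triple:

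| $i$ | triple | $\rho_i$ | $t_n^{(i)}$ | $u_n^{(i)}$ |
|---|---|---|---|---|
| 1 | $(0,0,I-S)$ | $(1-k)/2$ | $1-k$ | $S_kx_n$ |
| 2 | $(0,0,B)$ | $\beta$ | $\lambda_n$ | $P_E(x_n-\lambda_nBx_n)$ |
| 3 | $(0,0,C)$ | $\xi$ | $\mu_n$ | $P_E(x_n-\mu_nCx_n)$ |
| 4 | $(\Phi_1,\varphi,\Psi_1)$ | $\rho$ | $r$ | $u_n$ |
| 5 | $(\Phi_2,\varphi,\Psi_2)$ | $\omega$ | $s$ | $v_n$ |

In every row, $\inf_nt_n^{(i)}>0$ and $t_n^{(i)}\le2\rho_i$. By the Special Examples, $\Theta$ is the intersection of the five solution sets. Write $\Gamma_i$ and $D_i$ for the function and the domain attached to the $i$th triple.

*Step 2. We claim that $q$ exists and is unique.*

By Lemma 2.3, $\Theta$ is closed and convex. By (2.2), for every $\theta>0$ the solutions of (3.2) are the fixed points of $P_\Theta(I-\theta G)$. The choice $\theta=1$ gives the stated equivalence. By (3.3),
$$\|(I-\theta G)x-(I-\theta G)y\|^2\le(1-2\theta\tau+\theta^2\ell^2)\|x-y\|^2.$$
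So $P_\Theta(I-\theta G)$ is a contraction of $\Theta$ for small $\theta$, and it has exactly one fixed point.

*Step 3.* Put
$$a_n=\|x_n-q\|,\qquad R_n=\max_i\|x_n-u_n^{(i)}\|,\qquad m_n=\ell a_n+\|Gq\|.$$
*We claim that, for some constants $c,K>0$,*
$$a_{n+1}^2\le(1-\tau\epsilon_n)a_n^2-\epsilon_nb_n,\qquad b_n:=\tau a_n^2-K\epsilon_nm_n^2+2\langle Gq,x_n-q\rangle+\frac{cR_n^2}{\epsilon_n}. \tag{3.4}$$

Write $x_{n+1}=w_n-\epsilon_ng_n$, where
$$w_n=\sum_i\alpha_n^{(i)}\big(\beta_nx_n+(1-\beta_n)u_n^{(i)}\big),\qquad g_n=Ak_n-\gamma f(x_n).$$
Since $\Gamma_i(q,\cdot)\ge0$, Lemma 2.2 with $y=q$ gives $\|u_n^{(i)}-q\|\le a_n$. Convexity of $\|\cdot\|^2$ and (2.1) then give
$$\|w_n-q\|^2\le a_n^2-2cR_n^2,\qquad 2c:=\inf_{n,i}\beta_n(1-\beta_n)\alpha_n^{(i)},$$
and $c>0$ by (H1) and (H3).

Next, $\|k_n-q\|\le a_n$ and $g_n=A(k_n-q)-\gamma(f(x_n)-f(q))+Gq$, so $\|g_n\|\le m_n$. Using $\|w_n-x_n\|\le\|k_n-x_n\|\le R_n$ and (3.3), we get
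$$\begin{aligned}
\langle g_n,w_n-q\rangle&=\langle Gx_n,x_n-q\rangle+\langle A(k_n-x_n),x_n-q\rangle+\langle g_n,w_n-x_n\rangle\\
&\ge\tau a_n^2+\langle Gq,x_n-q\rangle-2m_nR_n.
\end{aligned}$$
Consequently,
$$\begin{aligned}
a_{n+1}^2&=\|w_n-q\|^2-2\epsilon_n\langle g_n,w_n-q\rangle+\epsilon_n^2\|g_n\|^2\\
&\le(1-2\tau\epsilon_n)a_n^2-2cR_n^2-2\epsilon_n\langle Gq,x_n-q\rangle+4\epsilon_nm_nR_n+\epsilon_n^2m_n^2.
\end{aligned} \tag{3.5}$$
As $4\epsilon_nm_nR_n\le cR_n^2+4\epsilon_n^2m_n^2/c$, we obtain (3.4) with $K=1+4/c$.

*Step 4. We claim that $\liminf_nb_n\ge0$.*

Suppose that $b_n\le-\eta<0$ along a subsequence. All limits in this step are taken along it or along further subsequences.

The numbers $a_n$ are bounded on this subsequence, because $a_n\to\infty$ and $\epsilon_n\to0$ would give $\liminf b_n/a_n^2\ge\tau>0$. Hence the first three terms of $b_n$ are bounded. Since $b_n<0$, so is $cR_n^2/\epsilon_n$, and therefore $R_n\to0$. We may assume that $x_n\rightharpoonup z\in E$, and then $u_n^{(i)}\rightharpoonup z$ for each $i$.

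For $y\in D_i$, weak lower semicontinuity and Lemma 2.2 give
$$\Gamma_i(y,z)\le\liminf\Gamma_i(y,u_n^{(i)})\le\lim\frac{\|x_n-y\|^2-\|u_n^{(i)}-y\|^2}{2t_n^{(i)}}=0.$$
Thus $z\in\Theta$ by Lemma 2.3. Dropping the two nonnegative terms of $b_n$ and using (3.2), we find
$$\liminf b_n\ge2\langle Gq,z-q\rangle\ge0,$$
a contradiction.

*Step 5. We claim that $a_n\to0$.*

Let $\eta>0$. For all large $n$ we have $\tau\epsilon_n<1$ and $b_n\ge-\tau\eta$, so (3.4) gives
$$a_{n+1}^2-\eta\le(1-\tau\epsilon_n)(a_n^2-\eta).$$
By (H2), the products of the factors $1-\tau\epsilon_n$ tend to zero. Hence $\limsup_na_n^2\le\eta$. Since $\eta$ is arbitrary, $x_n\to q$. □

**Remark 3.2.** (i) The hypotheses of [3, Theorem 3.1] imply ours. That theorem also assumes:

- weak upper semicontinuity of $\Phi_j(\cdot,y)$;
- a coercivity condition or boundedness of $E$;
- $\lambda_{n+1}-\lambda_n\to0$ and $\mu_{n+1}-\mu_n\to0$;
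- convergence of the weights $\alpha_n^{(i)}$;
- the strict inequalities $r<2\rho$ and $s<2\omega$.

The proof in [3] further supposes that $\|I-A\|\le1-\overline\gamma$ and that $\{\lambda_n\}$ and $\{\mu_n\}$ converge. None of these assumptions is needed here.

(ii) The term printed as $\varphi(x)$ in [3, (3.2)] is a misprint for $\varphi$ at the test point, as the proof there shows. It is corrected in (3.1).

(iii) The mappings in [3] are defined only on $E$, so the scheme makes sense only if $x_n\in E$ for all $n$. This is not automatic. Take $H=\mathbb R$, $E=[1,2]$, $A=S=I$, $f\equiv1$, $\gamma=1/2$ and $x_1=1$, with the other mappings and functions zero. Then $x_2=1-\epsilon_1/2\notin E$. Theorem 3.1 covers every sequence that the scheme does generate.

The proof of Theorem 3.1 did not require an existence theorem for steps. For completeness we show that $u_n$ and $v_n$ always exist when $x_n\in E$. Results of this kind are classical [13, 17]. We use Fan's lemma [18, Lemma 1]: *let $D$ be a nonempty subset of a Hausdorff topological vector space, and let $\{M(y)\}_{y\in D}$ be closed sets, one of them compact. If $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_jM(y_j)$ for all $y_1,\dots,y_m\in D$, then $\bigcap_{y\in D}M(y)\ne\emptyset$.*

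**Proposition 3.3.** *For an admissible triple, $x\in E$ and $t>0$, there is exactly one $t$-step from $x$.*

*Proof.* The mapping $\Psi'z=\Psi x+(z-x)/t$ is $t$-inverse-strongly monotone, and the $t$-steps from $x$ are the points of $\mathrm{GMEP}(\Phi,\varphi,\Psi')$. The associated function $\Gamma'$ satisfies
$$\Gamma'(y,z)+\Gamma'(z,y)\le-\|y-z\|^2/t,\quad\forall y,z\in D, \tag{3.6}$$
which gives uniqueness.

For $y\in D$ let $M(y)=\{z\in E:\Gamma'(y,z)+\|y-z\|^2/t\le0\}$. This set is closed and convex. It is bounded because the proper convex lower semicontinuous function $\Gamma'(y,\cdot)$ has a continuous affine minorant. Hence it is weakly compact.

If $z$ is a convex combination of $y_1,\dots,y_m\in D$, then $0=\Gamma'(z,z)\le\max_j\Gamma'(z,y_j)$, so $z\in M(y_j)$ for some $j$ by (3.6). Fan's lemma, applied in the weak topology, gives a point common to all $M(y)$. By Lemma 2.3, that point is a $t$-step from $x$. □

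We close with the convex feasibility problem for any finite number of solution sets. Adding a projection removes the difficulty in Remark 3.2(iii), and it changes nothing when the unprojected iterates stay in $E$.

**Theorem 3.4.** *For $1\le i\le N$, let $(\Phi_i,\varphi_i,\Psi_i)$ be a $\rho_i$-admissible triple on $E$, and assume that $\Theta:=\bigcap_i\mathrm{GMEP}(\Phi_i,\varphi_i,\Psi_i)\ne\emptyset$. Let $f,A,\gamma$ be as in Theorem 3.1. Let $\epsilon_n,\beta_n\in(0,1)$ and $\alpha_n^{(i)}>0$ satisfy (H1)–(H3), and let $\inf_nt_n^{(i)}>0$ and $t_n^{(i)}\le2\rho_i$. Starting from any $x_1\in E$, let $u_n^{(i)}$ be the $t_n^{(i)}$-step from $x_n$ for the $i$th triple, and set*
$$k_n=\sum_{i=1}^N\alpha_n^{(i)}u_n^{(i)},\qquad x_{n+1}=P_E\Big(\epsilon_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\epsilon_nA\big)k_n\Big).$$
*Then $\{x_n\}$ is well defined and converges strongly to the unique $q\in\Theta$ satisfying (3.2).*

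*Proof.* The sequence is well defined by Proposition 3.3. Steps 2–5 above do not depend on the number of triples. Since $P_E$ is nonexpansive and fixes $q$, the only change is that the equality in (3.5) becomes "$\le$". □
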